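# On the generic singularities of one-parametric obstacle problems.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semilinear elliptic variational inequalities with a fixed unilateral obstacle and one real parameter, on a bounded open subset of $\mathbb R^d$, $d\ge2$. The nonlinearity is $C^2$ in the state and the parameter. It need not be monotone, the operator need not be symmetric, and no regularity of the free boundary is assumed. For almost every load $b$ in a Hilbert cube, the bounded solutions form a one-dimensional $C^1$-manifold.

For almost every perturbation $Au+b$, where $A$ is an integral operator, the only singularities are isolated turning points. They have nonzero, possibly infinite, curvature, and the index changes sign at each of them. In this sense only Types 1 and 3 of Jongen, Jonker and Twilt remain.

**Keywords:** obstacle problems, one-parametric variational inequalities, turning points, Sard–Smale theorem, genericity

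## 1 Introduction.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open, let $V=H^1_0(\Omega)$, and let

$$a(u,v)=\int_\Omega\big(\alpha\nabla u\cdot\nabla v+(\beta\cdot\nabla u)v+\gamma uv\big)\,dx$$

be coercive on $V$. Here $\alpha$ and $\beta$ are bounded and measurable, $\alpha$ is uniformly elliptic, and $\gamma\ge0$ is a constant. Let $K\subset V$ be a closed convex set which contains a bounded function and satisfies

$$v\in K,\ w\in V,\ w\ge v\ \Rightarrow\ w\in K,\qquad v,w\in K\ \Rightarrow\ \min(v,w)\in K. \tag{1}$$

The standard example is $K=\{v\ge\psi\}$, with a thick or a thin obstacle $\psi$. Let $f(x,u,t)$ be measurable in $x$ and $C^2$ in $(u,t)\in\mathbb R^2$. We assume that $f$ and these derivatives are bounded whenever $(u,t)$ is bounded. The problem is to find $u\in K\cap L^\infty(\Omega)$ with

$$a(u,v-u)+\int_\Omega f(x,u,t)(v-u)\,dx\ge0,\qquad\forall v\in K. \tag{2}$$

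Since $f$ need not be monotone, there may be many solutions for one value of $t$. They are usually computed by continuation, as for the Bratu problem with an obstacle [11]. This presupposes that they lie on curves.

In finite dimensions the justification comes from the regularity of Jongen, Jonker and Twilt [12] and the perturbation theorem of Rückmann and Tammer [18]. Gómez Bofill [10] carried both over to variational inequalities: after almost every linear perturbation only five types of points occur, and the sign of a determinant serves as index. For elliptic equations one has the Sard–Smale theorem [20] (see e.g. [1]).

Much less is known for inequalities in function spaces. Topological methods give connected sets of solutions [13]. Local branches have been constructed under additional hypotheses or in special geometries [4], [6], [14]. The Sard–Smale theorem needs $C^2$-mappings for one-parametric problems, whereas the solution operator of an obstacle problem is not everywhere differentiable. Generic regularity of free boundaries [8] concerns almost every member of a monotone family, but a path must also cross the exceptional values, where the contact set changes its topology. We know of no earlier theorem giving the whole solution set of (2) the structure of a differentiable curve.

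We prove two such theorems. Here "almost every" refers to the product measures of Section 2.

* **Theorem 1.** After adding almost any load $b(x)$ to $f$, the solution set of (2) is a one-dimensional $C^1$-manifold.
* **Theorem 2.** After adding almost any term $Au+b$, with an integral operator $A$, every solution is non-degenerate or an isolated turning point of nonzero, possibly infinite, curvature.

The second result is the analogue of the perturbation theorem in [10]. Types 4 and 5 have no counterpart, because $K$ is fixed. The corners of Type 2, which are stable in finite dimensions and for $d=1$, disappear as well.

The main step is a finite-dimensional reduction whose components are differences of convex functions (Propositions 2 and 3). It starts from the pointwise convexity of the solution operator, which Christof and Wachsmuth [3] used to prove semismoothness. A weighted $L^1$-norm carries this structure through the non-monotone term. The planar Morse–Sard theorem of Landis, Pavlica and Zajíček [15] (see also [2]) then replaces the missing second derivatives.

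Section 2 defines the types and constructs the reduction. Section 3 treats the reduced mappings and proves the two theorems.

## 2 One-parametric obstacle problems.

We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$ and $\|\cdot\|_p$ for the norm of $L^p$. Put $F(u,t)=f(\cdot,u(\cdot),t)$. The partial derivatives $F_u,F_t$ belong to $L^\infty$, and $F_u$ acts by multiplication.

Fix an orthogonal basis $(e_i)$ of $L^2$ with $\sum_i\|e_i\|_\infty<\infty$. Let $E_N=\operatorname{span}(e_1,\dots,e_N)$, with orthogonal projection $P_N$. The perturbations are

$$b=\sum_ib_ie_i,\qquad Av=\sum_{i,j}A_{ij}\langle e_j,v\rangle e_i,\qquad b_i,A_{ij}\in[-1,1].$$

The coefficients form compact cubes $\mathcal B$ and $\mathcal A$, which carry the products of the uniform distributions. The norm $\|A\|$ is that of an operator from $L^1$ to $L^\infty$. By choosing and scaling the $e_i$, the perturbations can be made smooth and arbitrarily small.

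Let $\Sigma(A,b)\subset L^\infty\times\mathbb R$ be the set of solutions $(u,t)$ of (2) with $F(u,t)+Au+b$ in place of $F(u,t)$. This makes sense for every load $b\in L^\infty$.

For $y\in L^\infty$ let $u=S(y)\in K$ be the unique solution of $a(u,v-u)\ge\langle y,v-u\rangle$, $v\in K$. The mapping $S$ is Lipschitz from the $L^2$-norm to $V$, and $S(y)$ is bounded by Stampacchia's truncation argument (see [3]). Thus $(u,t)\in\Sigma(A,b)$ if and only if

$$u=S(y),\qquad y=-F(u,t)-Au-b. \tag{3}$$

The multiplier $\lambda_y(v)=a(u,v)-\langle y,v\rangle$ is nonnegative for $v\ge0$. Define

$$J(y)=\{v\in V\mid u-\varepsilon|v|\in K\text{ for some }\varepsilon>0\},$$

$$T(y)=\overline{J(y)},\qquad T^+(y)=\{v\in V\mid\lambda_y(|v|)=0\}.$$

These correspond to the tangent spaces $T$ and $T^+$ of [10].

A subspace $X\subset V$ is an *ideal* if $v\in X$, $w\in V$ and $|w|\le|v|$ imply $w\in X$. By (1) and the continuity of the lattice operations in $V$, the sets $T(y)\subset T^+(y)$ are closed ideals. The multiplier vanishes on both.

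For a closed ideal $X$ and $h\in L^2$ define $G_Xh\in X$ by $a(G_Xh,w)=\langle h,w\rangle$ for all $w\in X$. We abbreviate

$$G=G_V,\qquad G_y=G_{T(y)},\qquad G_y^+=G_{T^+(y)}.$$

At a solution, with $y$ as in (3), the linearization and its solution space are

$$\Lambda=I+G_y(F_u+A),\qquad \mathcal N=\{(v,\tau)\in L^2\times\mathbb R\mid\Lambda v+\tau G_yF_t=0\}.$$

The operator $\Lambda$ is a compact perturbation of the identity of $L^2$.

**Definition 1**
*A solution is non-degenerate, or of Type 1, if the following conditions hold.*

**ND1**: *It is strictly complementary, that is, $T(y)=T^+(y)$.*

**ND2**: *$\Lambda$ is invertible.*

*Its index is the Leray–Schauder degree $\pm1$ of $\Lambda$.*

**Definition 2**
*A solution $(\bar u,\bar t)$ is of Type 3 if the following conditions hold.*

**Type3: 1**: *It is strictly complementary.*

**Type3: 2**: *$\mathcal N$ is spanned by one vector $(v,0)\ne0$.*

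**Type3: 3**: *Near $(\bar u,\bar t)$ the solutions form a $C^1$-curve, whose other points are of Type 1.*

**Type3: 4**: *Along this curve $(t-\bar t)/\|u-\bar u\|_2^2$ has a limit in $[-\infty,\infty]\setminus\{0\}$ at $(\bar u,\bar t)$.*

At such a point $t$ has a strict local extremum on the curve. In contrast to [10], an infinite limit is allowed.

**Example 1**
Let $\Omega$ be the unit ball, $a(u,v)=\int\nabla u\cdot\nabla v$, $K=\{v\ge-1\}$ and $f=t$.

For $d=1$ contact begins at $t=2$. There $T^+=V$ and $T=\{v\mid v(0)=0\}$, and the derivative of $\int u$ jumps from $-2/3$ to $-1/6$. A first contact with zero multiplier persists under small loads, so the assumption $d\ge2$ is necessary.

For $d=2$ and $t>4$ the contact set is a disc of radius $\rho$, where $4/t=1-\rho^2+2\rho^2\ln\rho$. Outside this disc

$$\partial_tu=-\frac{1-|x|^2}{4}+\frac{1-\rho^2}{4}\,\frac{\ln|x|}{\ln\rho}.$$

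The derivative of $\int u$ is now continuous at $t=4$, with a modulus of order $1/|\ln(t-4)|$. Hence even smooth data need not give a Hölder continuous tangent.

### 2.1 The solution operator and the absence of Type 2.

Let $X$ be a closed ideal. Since $a(w^+,w^-)=0$, testing with $w^-$ gives a comparison principle: *if $w\in V$, $w^-\in X$ and $a(w,v)\ge0$ for all nonnegative $v\in X$, then $w\ge0$.* In particular,

$$0\le G_Xh\le G_{X'}h\le Gh\qquad\text{for }h\ge0,\ X\subset X'. \tag{4}$$

The operator $G$ and its adjoint $G^*$ are bounded from $L^d$ to $L^\infty$ [9, Theorem 8.15]. Hence the $G_X$ are uniformly bounded from $L^d$ to $L^\infty$ and from $L^1$ to $L^{d'}$, where $d'=d/(d-1)$. Since $L^2$ embeds compactly in $V^*$, we also have

$$\varepsilon_N:=\sup_X\|G_X(I-P_N)\|_{L^2\to V}\to0\qquad(N\to\infty).$$

Here $V$ carries the full $H^1$-norm.

The first two parts of the next lemma are essentially known (see [3], [16], [17]).

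**Lemma 1**
*Let $y,y'\in L^\infty$.*

1. *With $h=y'-y$ it holds almost everywhere that*
$$\max(G_yh,G_y^+h)\le S(y')-S(y)\le\min(G_{y'}h,G_{y'}^+h). \tag{5}$$
2. *For constants $\eta>0$, the operators $\Gamma_\eta=G_{y+\eta}-G_{y-\eta}$ preserve positivity and decrease as $\eta\downarrow0$. If $\|y'-y\|_\infty\le\eta$, then $|G_{y'}h-G_yh|\le\Gamma_\eta|h|$ for all $h\in L^1$. If $T(y)=T^+(y)$, then $\|\Gamma_\eta1\|_2\to0$, and $\|G_{y'}-G_y\|_{L^2\to V}\to0$ as $y'\to y$ in $L^\infty$.*
3. *If $T(y)\ne T^+(y)$, then $G_y^+-G_y$ has infinite rank.*

Proof:
Put $u=S(y)$ and $u'=S(y')$.

*Part 1.* Let $X$ be $T(y)$ or $T^+(y)$, and let $w=u'-u-G_Xh$. For nonnegative $v\in X$ we have $a(w,v)=\lambda_{y'}(v)\ge0$. Since $u-(u'-u)^-=\min(u,u')\in K$, the function $(u'-u)^-$ lies in $J(y)$. From $w^-\le(u'-u)^-+|G_Xh|$ we get $w^-\in X$, and so $w\ge0$. Exchanging $y$ and $y'$ gives the upper bound.

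*Part 2.* If $y\le y'$, then $u\le u'$ by (5), and $T(y)\subset T(y')$ by (1). Together with (4), this proves the first two assertions.

The union of the spaces $T(y-\eta)$ is dense in $T(y)$. Indeed, let $v\ge0$ and $u-v\in K$, and put $v_\eta=(v-u+S(y-\eta))^+$. Then $v_\eta\to v$ in $V$, and $v_\eta\in J(y-\eta)$ because

$$S(y-\eta)-v_\eta=\min(S(y-\eta),u-v)\in K.$$

The intersection of the spaces $T(y+\eta)$ lies in $T^+(y)$, because $\lambda_{y+\eta}\to\lambda_y$.

Now let $T(y)=T^+(y)$. Every weak limit point in $V$ of $G_{y\pm\eta}1$ lies in $T(y)$ and solves the equation for $G_y1$. Thus $\|\Gamma_\eta1\|_2\to0$.

For bounded $h$ it follows that $v'=G_{y'}h$ tends to $v=G_yh$ in $L^2$ and weakly in $V$. The convergence is strong in $V$, since $a(v',v')=\langle h,v'\rangle\to a(v,v)$. As $\varepsilon_N\to0$, the operators converge in norm.

*Part 3.* Write $T=T(y)$ and $T^+=T^+(y)$. The range of $G_y^+$ is dense in $T^+$, and that of $G_y$ lies in $T$. It therefore suffices to show that $T^+/T$ has infinite dimension.

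Taking an absolute value and truncating, we find a bounded $v\ge0$ in $T^+\setminus T$. Let $Z$ be the set of $x\in\overline\Omega$ such that $\zeta v\notin T$ for every smooth cutoff $0\le\zeta\le1$ which equals $1$ near $x$.

Suppose that $Z$ is finite. Since $d\ge2$, there are Lipschitz functions $0\le\theta_k\le1$, vanishing near $Z$, with $\theta_k\to1$ almost everywhere and $\|\nabla\theta_k\|_2\to0$. Then $\theta_kv\to v$ in $V$. By compactness of $\overline\Omega\cap\operatorname{supp}\theta_k$, each $\theta_kv$ is dominated by a finite sum of functions $\zeta v\in T$. Hence $v\in T$, a contradiction.

So $Z$ is infinite, and there are arbitrarily many functions $\zeta v\in T^+\setminus T$ with disjoint supports. They are linearly independent modulo $T$, because $T$ is an ideal. □

**Remark 1**
Let $\mathcal S$ be the set of all $(A,b,u,t)$ with $A\in\mathcal A$, $b\in\mathcal B$ and $(u,t)\in\Sigma(A,b)$. Its part $\mathcal S_M$, where $\|u\|_\infty,|t|\le M$, is compact. Indeed, along a sequence $u$ is bounded in $V\cap L^\infty$. Along a subsequence $u$ and $y$ then converge in $L^d$, and $u$ converges in $L^\infty$ by (5).

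The exceptional sets of perturbations used below are projections of Borel sets of solutions. They are therefore analytic, and Fubini's theorem applies to them. To check the Borel property, note that (5) gives

$$(G_y^+-G_y)1\le\eta^{-1}\big(S(y+\eta)+S(y-\eta)-2S(y)\big)\le\Gamma_\eta1 .$$

Thus ND1 holds exactly when the integral of the middle term has infimum zero over $\eta>0$. This defines a $G_\delta$-set. On this set $G_y$ is norm continuous, so dimensions of kernels are upper semicontinuous. Finally, by compactness of $\mathcal S_M$, upper and lower limits along $\Sigma(A,b)$ are Borel. So is the property of being isolated in the fibre over $(A,b)$ of a closed subset of $\mathcal S$.

The next proof adapts Zajíček's covering argument for monotone operators [22].

**Proposition 1**
*Let $f$ satisfy our assumptions with a parameter $t\in\mathbb R^k$, and let $A\in\mathcal A$. For almost every $b\in\mathcal B$, all solutions for all $t$ are strictly complementary.*

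Proof:
Fix $M$ and consider solutions in $\mathcal S_M$ with the given $A$. Norms without a subscript are those of $L^2$. On this set $F(u,t)+Au$ has a Lipschitz constant $L$ with respect to $\|u\|+|t|$. For two solutions put $h=y'-y$. By (5),

$$\|u'-u\|\le C\|P_Nh\|+2\varepsilon_N\|h\|.$$

If $b'-b\in E_N$, then (3) gives $\|(I-P_N)h\|\le L(\|u'-u\|+|t'-t|)$. Once $4L\varepsilon_N\le1$, it follows that

$$\|h\|\le C_0\big(\|P_Nh\|+|t'-t|\big), \tag{6}$$

with $C_0$ independent of $N$.

Take a solution which violates ND1. Put $B^-=G_y$, $B^+=G_y^+$ and $B=B^+-B^-$. By Lemma 1, $B$ has $k+1$ singular values larger than some $\sigma>0$. Put $\varepsilon=\sigma/(12C_0)$. Let $Y$ be the set of solutions whose two operators lie at distance less than $\varepsilon$ from $B^-$ and $B^+$, respectively. The compact operators on $L^2$ form a separable space, so countably many such sets cover all violations of ND1.

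For two points of $Y$, (5) gives $G_y^+h\le G_{y'}h$ and $G_yh\le G_{y'}^+h$. Hence $\|Bh\|\le4\varepsilon\|h\|$. This inequality extends to the compact set $\overline Y$.

Choose $N$ so large that (6) holds, $\varepsilon_N\le\varepsilon$, and $BP_N$ has $k+1$ singular values at least $\sigma$. Let $W\subset E_N$ be spanned by the corresponding right singular vectors. For two points of $\overline Y$ with $b'-b\in E_N$ we obtain

$$\sigma\|P_Wh\|\le\|BP_Nh\|\le6\varepsilon\|h\|\le\frac\sigma2\big(\|P_Nh\|+|t'-t|\big).$$

Therefore $\|P_Wh\|\le\|(P_N-P_W)h\|+|t'-t|$. By (6) and (3), a multiple of this right-hand side also bounds $\|b'-b\|$.

For fixed $(b_i)_{i>N}$, the loads occurring in $\overline Y$ are thus a Lipschitz function of $((P_N-P_W)y,t)$. This variable ranges in a space of dimension $N-1$, so the corresponding $P_Nb$ form a null set in $E_N$. Fubini's theorem completes the proof. □

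### 2.2 A local reduction.

For $\omega\in L^\infty$ with $\omega\ge1$ we use the norm $\|v\|_\omega=\int\omega|v|$ on $L^1$.

**Proposition 2**
*Let $(\bar A,\bar b,\bar u,\bar t)\in\mathcal S$ be strictly complementary. There exist $N$, a bounded linear mapping $R:L^1\to E_N$, a weight $\omega$, a neighbourhood $\mathcal U\subset L^\infty$ of $\bar u$ and $\delta>0$ with the following property. If $\|A-\bar A\|$, $\|\ell\|_\infty$ and $|t-\bar t|$ are less than $\delta$, then*

$$u=S(y),\qquad y=-F(u,t)-Au-\bar b+R(u-\bar u)-\ell \tag{7}$$

*has exactly one solution $u\in\mathcal U$. This solution is Lipschitz in $(\ell,t)$ for the $L^\infty$-norms, and at it*

$$\|G_y(F_u+A-R)v\|_\omega\le\tfrac16\|v\|_\omega,\qquad\forall v\in L^1. \tag{8}$$

Proof:
*The weight.* Put $c=F_u(\bar u,\bar t)$, $\bar G=G_{\bar y}$ and $C_1=16\|c\|_\infty(1+\|G^*1\|_\infty)$. Let $Y$ be the closure of $\bar G(L^1)$ in $L^{d'}$. Every bounded operator from $L^1$ into a reflexive space has a bounded, strongly measurable kernel [5, Chapter III]. Thus

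$$\bar Gv=\int_\Omega v(x)k(x)\,dx\qquad\text{with }k:\Omega\to Y.$$

Form $\Gamma_\eta$ at $\bar y$. The functions $\Gamma_\eta^*1$ decrease to zero almost everywhere, since $\int\Gamma_\eta^*1=\int\Gamma_\eta1$. By Egorov's theorem there is a set $\Omega_0$ of arbitrarily small measure outside which $\Gamma_\eta^*1\to0$ uniformly and $k$ is a uniform limit of simple functions.

We take $\Omega_0$ so small that $C_1\|G^*1_{\Omega_0}\|_\infty\le1$, and put

$$\omega=1+C_11_{\Omega_0}.$$

Then $1_{\Omega_0}|c|\,G^*\omega\le\omega/16$. By (4), $\|G_y(1_{\Omega_0}cv)\|_\omega\le\frac1{16}\|v\|_\omega$ for every $y$.

*The operator $R$.* The space $\bar G(\bigcup_NE_N)$ is dense in $Y$. Outside $\Omega_0$ we can therefore approximate $k$ uniformly by finite sums $\sum_l1_{\Omega_l}\bar Gh_l$, where the $\Omega_l$ partition $\Omega\setminus\Omega_0$ and $h_l\in\bigcup_NE_N$. Let $R$ be the sum of

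$$v\mapsto\sum_l\Big(\int_{\Omega_l}cv\Big)h_l$$

and a finite truncation of $\bar A$. Put $Q=1_{\Omega\setminus\Omega_0}c+\bar A-R$. If both approximations are close enough, then $\|\bar GQv\|_\omega\le\frac1{32}\|v\|_\omega$.

For $\|y-\bar y\|_\infty\le\eta$, Lemma 1 gives

$$\|(G_y-\bar G)Qv\|_1\le\Big(\|c\|_\infty\sup_{\Omega\setminus\Omega_0}\Gamma_\eta^*1+\|\bar A-R\|\,\|\Gamma_\eta^*1\|_1\Big)\|v\|_1 .$$

The bracket tends to zero with $\eta$. Hence $\|G_y(c+\bar A-R)v\|_\omega\le\frac18\|v\|_\omega$ for $y$ near $\bar y$. Consequently,

$$\|G_y(c'+A-R)v\|_\omega\le\tfrac16\|v\|_\omega \tag{9}$$

whenever $\|y-\bar y\|_\infty$, $\|c'-c\|_\infty$ and $\|A-\bar A\|$ are small.

*Contraction.* Let $\Pi(u)=S(y)$, with $y$ as in (7). For $u,u'$ near $\bar u$ and $v=u'-u$, we have $y'-y=-(c'+A-R)v$, where $c'$ is a mean value of $F_u$. From (5), (9) and interpolation we get

$$\|\Pi(u')-\Pi(u)\|_\omega\le\tfrac13\|v\|_\omega,$$

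$$\|\Pi(u')-\Pi(u)\|_\infty\le C\|v\|_d\le\tfrac12\|v\|_\infty+C_2\|v\|_\omega .$$

Thus $\Pi$ contracts with factor $1/2$ in the norm $\|\cdot\|_\infty+6C_2\|\cdot\|_\omega$ on a small closed ball $\mathcal U$ around $\bar u$. It maps $\mathcal U$ into itself if $\delta$ is small. Banach's theorem gives the solution and its Lipschitz dependence, and (8) is a case of (9). □

The number $N$ may be increased freely. Fix $A$ near $\bar A$, and fix $(b_i)_{i>N}$ such that $b'=(I-P_N)(b-\bar b)$ has $\|b'\|_\infty<\delta/2$. On

$$O=\{z=(\xi,t)\in E_N\times\mathbb R\mid\|\xi\|_\infty<\delta/2,\ |t-\bar t|<\delta\}$$

let $U(z)$ be the solution of (7) for $\ell=b'+\xi$. Define $\Phi:O\to E_N$ by

$$\Phi(z)=P_N\bar b+\xi-R(U(z)-\bar u).$$

Then $(U(z),t)$ is a solution for the load $(I-P_N)b+\Phi(z)$. Conversely, each nearby solution with a nearby load $\tilde b\in b+E_N$ arises from exactly one $z$, namely from $\xi=P_N(\tilde b-\bar b)+R(u-\bar u)$.

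Hence the given point has a neighbourhood in $\mathcal S$, which we call a *chart*, where $\Sigma(A,b)$ is the homeomorphic image of $\{\Phi=P_Nb\}$ under $z\mapsto(U(z),t)$.

For points $z_\pm$ with midpoint $z_0$ write $\Delta w=w(z_+)+w(z_-)-2w(z_0)$. The following is a $C^1$-version of delta-convexity in the sense of [21].

**Definition 3**
*A $C^1$-mapping $\Phi$ from an open subset of $\mathbb R^n$ to $\mathbb R^m$ is controlled if every point has a convex neighbourhood on which $|\Delta\Phi|\le\Delta\varphi$ for some $C^1$-function $\varphi$.*

In this case $\varphi$ and $\varphi\pm\Phi_i$ are convex. Each component of $\Phi$ is therefore locally a difference of convex $C^1$-functions.

**Proposition 3**
*In the situation above, suppose that all solutions with loads in $b+E_N$ are strictly complementary. Then the following statements hold.*

1. *$U:O\to V$ is $C^1$. The mapping $\Phi$ and the functions $\langle h,U\rangle$, $h\in L^\infty$, are controlled.*
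2. *The derivative $v=DU(z)(\zeta,\tau)$ satisfies*
$$\Lambda v+G_y\big(\tau F_t+D\Phi(z)(\zeta,\tau)\big)=0, \tag{10}$$
*and $(\zeta,\tau)\mapsto(v,\tau)$ is an isomorphism from $\ker D\Phi(z)$ onto $\mathcal N$.*
3. *The point is of Type 1 if and only if $\det D_\xi\Phi(z)\ne0$. Its index is then the sign of this determinant.*

Proof:
By (8), $\Lambda_0=I+G_y(F_u+A-R)$ is invertible on $L^1$. By the Fredholm alternative it is also invertible on $L^2$.

Let $z'\to z$. Then $\eta=\|y'-y\|_\infty=O(|z'-z|)$, and Lemma 1 gives

$$|U(z')-U(z)-G_y(y'-y)|\le\eta\,\Gamma_\eta1 .$$

Insert the Taylor expansion of $y'-y$ and apply $\Lambda_0^{-1}$. This shows that $U$ is differentiable into $L^1$, and that its derivative is the unique solution of

$$v=-G_y\big((F_u+A-R)v+\zeta+\tau F_t\big). \tag{11}$$

The operator $G_y:L^2\to V$ depends continuously on $z$. Hence $v$ is continuous in $L^2$, and then in $V$ by (11). So $U$ is $C^1$ into $V$.

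Now take $z_\pm$ with midpoint $z_0$. Expansion at $z_0$ gives, in $L^\infty$,

$$\Delta y=-(F_u+A-R)\Delta U+O(|z_+-z_-|^2).$$

By (5), $\Delta U\ge G_{y_0}\Delta y$. With (8) we obtain

$$\|(\Delta U)^-\|_\omega\le\tfrac16\|\Delta U\|_\omega+C|z_+-z_-|^2 .$$

Since $|\Delta U|=\Delta U+2(\Delta U)^-$, it follows that

$$\|\Delta U\|_\omega\le\Delta\varphi,\qquad\varphi(z)=\tfrac32\langle\omega,U(z)\rangle+C'|z|^2 .$$

The mappings $R$ and $\langle h,\cdot\rangle$ are bounded on $L^1$, so Part 1 follows.

Substituting $D\Phi(\zeta,\tau)=\zeta-Rv$ in (11) gives (10). The inverse of the mapping in Part 2 is $(v,\tau)\mapsto(Rv,\tau)$, by uniqueness in (11).

Finally, $I+\theta G_y(F_u+A-R)$ is injective for $0\le\theta\le1$ by (8), so $\Lambda_0$ has degree $1$. We have $\Lambda=\Lambda_0(I-D_\xi U\,R)$. The second factor has determinant $\det(I-R\,D_\xi U)=\det D_\xi\Phi$, which proves Part 3. □

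## 3 Regular one-parametric obstacle problems.

### 3.1 Critical values and turning points of controlled mappings.

**Lemma 2** *(compare [21])*
*Let $\Phi$ and $\Psi$ be controlled, and let $\Theta$ be a local $C^1$-inverse of $\Psi$. Then $\Phi\circ\Theta$ is controlled.*

Proof:
Let $\varphi$ control both mappings near a point $\bar z$. After subtracting a linear function, we have $D\varphi(\bar z)=0$. For $w_\pm$ near $\Psi(\bar z)$, with midpoint $w_0$, put

$$z_i=\Theta(w_i),\qquad m=\tfrac12(z_++z_-),\qquad \sigma=\varphi(z_+)+\varphi(z_-)-2\varphi(m).$$

Then $2|\Psi(z_0)-\Psi(m)|\le\sigma$, so $|z_0-m|\le C\sigma$. On a neighbourhood where $|D\varphi|\le1/(4C)$ we get

$$\Delta(\varphi\circ\Theta)=\sigma+2(\varphi(m)-\varphi(z_0))\ge\sigma/2 .$$

Moreover, $|\Delta(\Phi\circ\Theta)|\le\sigma+2|\Phi(m)-\Phi(z_0)|\le C'\sigma$. Thus $2C'\varphi\circ\Theta$ is a control function. □

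We use the following theorem ([15], see also [2, Theorem 3.1]): *if $g$ is locally a difference of convex functions on an open subset of $\mathbb R^2$, then $g(\{Dg=0\})$ has measure zero.*

**Lemma 3**
*The critical values of a controlled mapping $\Phi$ from an open subset of $\mathbb R^{N+1}$ to $\mathbb R^N$ form a null set.*

Proof:
Near a point of rank $N-1$, take $N-1$ components of $\Phi$ and two of the variables as new coordinates. The mapping becomes $(w,x)\mapsto(w,g(w,x))$ with $x\in\mathbb R^2$, and $g$ is controlled by Lemma 2. The planar theorem, applied for every $w$, and Fubini's theorem settle this case.

For the points of rank at most $N-2$, divide a small compact cube into cubes $Q$ of side $\delta$. Let $o(Q)$ be the oscillation of $D\Phi$ on $Q$. We claim that

$$\sum_Qo(Q)\le C\delta^{-N}. \tag{12}$$

It suffices to prove this for a convex $C^1$-function $\chi$. Put $n=N+1$, let $z$ be the centre of $Q$, and let $\nu_j$ be the coordinate vectors. Define

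$$s(Q)=\sum_{j=1}^n\big(\chi(z+n\delta\nu_j)+\chi(z-n\delta\nu_j)-2\chi(z)\big).$$

After subtracting its tangent at $z$, the function $\chi$ lies between $0$ and $s(Q)$ on the convex hull of the points $z\pm n\delta\nu_j$. This hull contains the concentric cube of side $2\delta$. Hence $|D\chi-D\chi(z)|\le2s(Q)/\delta$ on $Q$. Along a row of cubes in direction $\nu_j$, the $j$-th terms of $s(Q)$ telescope to $O(\delta)$. There are $O(\delta^{-N})$ rows, and (12) follows.

If $Q$ contains a point of rank at most $N-2$, then $\Phi(Q)$ has diameter $O(\delta)$ and lies within $C\delta\,o(Q)$ of an affine space of dimension $N-2$. Its measure is at most $C\delta^No(Q)^2$. By (12) these measures add up to at most $C\max_Qo(Q)$, which tends to zero with $\delta$. □

The next lemma uses two classical facts.

* **(a)** For a continuous function of locally bounded variation on a planar open set, almost every level set is countably $\mathcal H^1$-rectifiable and has locally finite length [7, 4.5.9].
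* **(b)** A continuous function of bounded variation on an interval maps onto a null set the points where it has no derivative in $[-\infty,\infty]\setminus\{0\}$ [19, Chapters IV and IX].

**Lemma 4**
*Let $g(r,t)$ be controlled on an open subset of $\mathbb R^2$. For almost every $(s,p)\in\mathbb R^2$ the solutions of*

$$g(r,t)-sr=p,\qquad g_r(r,t)=s$$

*are isolated, and at each of them $g_r(\cdot,t)$ has a derivative in $[-\infty,\infty]\setminus\{0\}$.*

Proof:
It suffices to work in a small relatively compact rectangle. The function $g_r$ is continuous. It has bounded variation on the rectangle and on each segment $t=\text{const}$.

Let $Z_s=\{g_r=s\}$ be a level set as in (a), and put $h=g-sr$. On $Z_s$ we have $Dh=g_t\,Dt$. For Borel sets $Y\subset Z_s$, the area formula on rectifiable sets [7, 3.2.22] therefore gives

$$\int\#(Y\cap\{h=p\})\,dp\le C\int\#(Y\cap\{t=\tau\})\,d\tau\le C\,\mathcal H^1(Z_s). \tag{13}$$

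Taking $Y=Z_s$ shows that there are only finitely many solutions for almost every $p$.

Let $B$ be the Borel set where $g_r(\cdot,t)$ has no derivative in $[-\infty,\infty]\setminus\{0\}$. By (b) and Fubini's theorem, the analytic set $\{(g_r(r,t),t)\mid(r,t)\in B\}$ is null. Hence, for almost every $s$, the projection of $B\cap Z_s$ to the $t$-axis is null. By (13) with $Y=B\cap Z_s$, the set $h(B\cap Z_s)$ is null too. Another application of Fubini's theorem finishes the proof. □

### 3.2 The genericity theorems and their consequences.

**Theorem 1**
*Let $\Omega\subset\mathbb R^d$, $d\ge2$, and $a$, $K$, $f$ be as in Section 1. Fix $A\in\mathcal A$, for instance $A=0$. For almost every $b\in\mathcal B$ the following statements hold.*

1. *Every point of $\Sigma(A,b)$ is strictly complementary and has $\dim\mathcal N=1$.*
2. *$\Sigma(A,b)$ is a one-dimensional manifold without boundary. Locally it is a $C^1$-embedded curve in $V\times\mathbb R$ with tangent $\mathcal N$.*
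3. *For almost every $t$ all solutions are of Type 1.*

Proof:
For every $N$, apply Proposition 1 to $f+\sum_{i\le N}\theta_ie_i$ with the parameter $(t,\theta)\in\mathbb R^{1+N}$. It follows that almost every $b$ has the property

$$\text{all solutions with loads in }b+\textstyle\bigcup_NE_N\text{ are strictly complementary.} \tag{14}$$

This property is unaffected by a change of finitely many coefficients of $b$.

Countably many charts cover the strictly complementary part of $\mathcal S$. Fix one of them, and fix $(b_i)_{i>N}$ satisfying (14). If the chart contains a point of $\Sigma(A,b)$ with $\dim\mathcal N\ge2$, then $P_Nb$ is a critical value of $\Phi$ by Proposition 3. Lemma 3 and Fubini's theorem show that such loads form a null set. This proves Part 1.

For the remaining loads satisfying (14), the mapping $\Phi$ is $C^1$ and $D\Phi$ is onto at every solution. The implicit function theorem and Proposition 3 give Part 2.

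The points which are not of Type 1 are the critical points of the $C^1$-function $t$ on this manifold. Their values form a null set, which is Part 3. □

**Definition 4**
*The problem with perturbation $(A,b)$ is regular if $\Sigma(A,b)$ is a one-dimensional $C^1$-manifold as in Theorem 1 and each of its points is of Type 1 or of Type 3.*

**Theorem 2**
*Let $\Omega\subset\mathbb R^d$, $d\ge2$, and $a$, $K$, $f$ be as in Section 1. For almost every $(A,b)\in\mathcal A\times\mathcal B$ the following statements hold.*

1. *The problem is regular.*
2. *Every bounded subset of $L^\infty\times\mathbb R$ contains only finitely many points of Type 3.*
3. *The index is locally constant at the points of Type 1 and changes sign at each point of Type 3.*

Proof:
By Theorem 1 and Remark 1, we may discard a null set of pairs $(A,b)$ and assume (14) and the conclusions of Theorem 1.

*Choice of one coefficient of $A$.* At a point which is not of Type 1 we then have $\mathcal N=\mathbb R(v,0)$. In particular, $G_yF_t$ does not lie in the closed range of $\Lambda$. Since the $e_i$ span a dense subspace, there are $i,j$ with

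$$G_ye_i\notin\operatorname{range}\Lambda,\qquad\langle e_j,v\rangle\ne0. \tag{15}$$

It suffices to treat the points satisfying (15) for one pair $(i,j)$ in one small chart with $N\ge i,j$, because countably many such cases cover all points.

Fix all coefficients except $A_{ij}$ and $b_1,\dots,b_N$. Write $A=A^0+s\langle e_j,\cdot\rangle e_i$, where $A^0_{ij}$ is the value at the centre of the chart. For almost every choice of $(b_l)_{l>N}$, property (14) holds for $A^0$. Let $U$ and $\Phi$ belong to $A^0$ and to such a choice.

A solution for $(A,b)$ is a solution for $A^0$ with the load $b+s\langle e_j,u\rangle e_i$. If the chart is small enough, the solutions in it are therefore described by

$$\Phi_s(z):=\Phi(z)-s\,r(z)\,e_i=P_Nb,\qquad r(z)=\langle e_j,U(z)\rangle .$$

Part 2 of Proposition 3 holds for $\Phi_s$ and $A$ as well. Indeed, adding $s\langle e_j,\cdot\rangle e_i$ to both $A^0$ and $R$ leaves (11) unchanged.

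*Reduction to the plane.* Let $\pi$ delete the $i$-th coordinate in $E_N$. The mapping $\Psi=(\pi\Phi,r,t)$ is controlled and independent of $s$.

Its derivative is invertible at each point under consideration. To see this, let $D\Psi(\zeta,\tau)=0$. Then $\tau=0$, and $D\Phi_s(\zeta,0)$ is a multiple of $e_i$. This multiple vanishes by (10) and (15). Hence $DU(\zeta,0)$ is a multiple of $v$. It vanishes too, because $Dr(\zeta,0)=0$ and $\langle e_j,v\rangle\ne0$. Proposition 3 now gives $\zeta=0$.

In the coordinates $(w,r,t)=\Psi(z)$ the equations become

$$w=\pi P_Nb,\qquad g(w,r,t)-sr=b_i, \tag{16}$$

where $g$ is controlled by Lemma 2. A solution fails to be of Type 1 exactly when $g_r=s$. Since $\dim\mathcal N=1$, we have $g_t\ne0$ near the point considered. Countably many coordinate neighbourhoods of this kind suffice.

For each $w$, apply Lemma 4 to $g(w,\cdot,\cdot)$. It follows that, for almost every $(s,b_1,\dots,b_N)$, the solutions of (16) with $g_r=s$ are isolated. At each such solution $(\bar r,\bar t)$, the function $g_r(w,\cdot,\bar t)$ has a derivative $\kappa\in[-\infty,\infty]\setminus\{0\}$. Hence

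$$\frac{g(w,r,\bar t)-sr-b_i}{(r-\bar r)^2}\to\frac\kappa2 .$$

The solution curve is a $C^1$-graph over $r$. The mean value theorem in the variable $t$ gives, along this curve,

$$\frac{t-\bar t}{(r-\bar r)^2}\to-\frac{\kappa}{2g_t(w,\bar r,\bar t)} .$$

The quotient $\|u-\bar u\|_2/|r-\bar r|$ has a finite positive limit, because $u$ is $C^1$ in $r=\langle e_j,u\rangle$. Thus the point is of Type 3. Fubini's theorem proves Part 1.

*Finiteness and the index.* The points of Type 1 form an open subset of $\Sigma(A,b)$, and the other points are isolated. Part 2 follows from the compactness in Remark 1.

In a chart, the tangent of the curve $\{\Phi=P_Nb\}$ is a continuous nonvanishing multiple of the vector of signed maximal minors of $D\Phi$. So $\dot t$ is such a multiple of $\det D_\xi\Phi$. At a point of Type 3 the derivative $\dot t$ has an isolated zero and changes sign. Part 3 now follows from Proposition 3. □

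**Corollary 1**
*Let, in addition, $f(x,u,t)=tf_1(x,u)$ with bounded $f_1$, and let $\sum_i\|e_i\|_\infty$ be sufficiently small. For almost every $(A,b)$, the unique solution at $t=0$ is joined to a solution at $t=1$ by a compact $C^1$-arc in $\Sigma(A,b)$. Apart from finitely many turning points, all points of this arc are non-degenerate.*

Proof:
The form $a(u,v)+\langle Au,v\rangle$ is coercive. Hence there is exactly one solution at $t=0$, and $\Lambda$ is invertible there. For $0\le t\le1$ the solutions are bounded in $V$, and then in $L^\infty$ by (3) and (5). They form a compact set.

Follow the component of the starting point into $t>0$. It cannot return to $t=0$, by uniqueness and transversality there. So it is not a circle, and it leaves every compact subset of $\Sigma(A,b)$. It therefore reaches $t=1$. Theorem 2 gives the remaining assertion. □

**Remark 2**
If $a$ is symmetric, Theorem 2 also holds for almost every diagonal $A$ and almost every $b$. Indeed, suppose that $\Lambda v'=G_ye_i$, and test this equation with $v\in\ker\Lambda$. Symmetry gives $\langle e_i,v\rangle=0$, so one can take $i=j$ in (15). Thus a variational problem can be made regular within the variational class.

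**Remark 3**
The perturbation in Theorem 1 with $A=0$ is local, whereas the operator $A$ in Theorem 2 is not. We do not know whether perturbations of $f$ alone suffice to isolate the turning points. We also leave open whether an infinite limit in Type3: 4 can be excluded for smooth obstacles. Theorem 2 shows that regularity is reached by arbitrarily small perturbations, but unlike [10] we do not assert that it is an open condition.
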